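\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}

\title{The Oracle Complexity of Combinatorial Robust Optimization\\ for Every Uncertainty Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many deterministic problems must be solved to solve a combinatorial robust problem under objective uncertainty. For the min-max problem the answer is exact: for every uncertainty set, it is the length of a shortest fixed list of deterministic problems in the style of Bertsimas and Sim. Adaptivity does not save a single oracle call. For the min-max-min problem with any number $k$ of solutions, a generalized list number bounds the oracle complexity from above and below and characterizes when it is polynomial. We also prove a dichotomy for every shape of uncertainty and every $k\ge2$. Either the convex hull relaxation is exact, or the number of calls is exponential in the dimension of the set of worst-case scenarios. Under budgeted uncertainty on $n$ items, every $k$ from $2$ to $n-1$ requires $\Omega(2^n/n)$ calls and is NP-hard for a tractable deterministic problem, although $k=1$ and $k=n$ are oracle-polynomial.
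\end{abstract}

\section{Introduction}

A basic question in robust optimization is whether a solver for a deterministic problem can be turned into a solver for its robust counterpart. We consider problems of the form
\begin{equation}\label{eq:RO}\tag{RO$_k$}
\min_{(x^1,y^1),\dots,(x^k,y^k)\in\Z}\ \max_{c\in\U}\ \min_{i=1,\dots,k}\ c^\top x^i+w^\top y^i ,
\end{equation}
where $\Z\subseteq\{0,1\}^n\times\{0,1\}^m$ is nonempty. The first $n$ items are \emph{uncertain}, with costs in a nonempty compact convex set $\U\subset\R^n$. The other $m\ge0$ items are \emph{certain}, with known costs $w$. The set $\Z$ is accessible only through a linear optimization oracle.

Besan\c{c}on and Kurtz \cite{BK24} bound the number of oracle calls for the convex hull relaxation
\begin{equation}\label{eq:conv}
\min_{(x,y)\in\conv(\Z)}\ \max_{c\in\U}\ c^\top x+w^\top y .
\end{equation}
Their overview of the field contains two kinds of methods. Iterative methods handle every uncertainty set but need a convex feasible region. Fixed lists of deterministic problems handle binary feasible regions but need special uncertainty sets. This raises the question of what else an oracle-based algorithm can achieve. We answer it for the three models that motivate \cite{BK24}.

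\paragraph*{Combinatorial Robust Optimization.}
The case $k=1$ is the classical min-max problem. Short lists are known for a few uncertainty sets, and some other sets are known to be intractable. For a general set, an algorithm might gain a lot by choosing its queries adaptively and by altering the costs of the certain items.

\paragraph*{Min-max-min Robust Optimization.}
For $k\ge2$, several solutions are prepared and the best one is used once the costs are known. The problem coincides with \eqref{eq:conv} when $k$ reaches the dimension, and it is NP-hard for fixed $k$ \cite{BK17}. Kurtz \cite{K21} asks for its complexity in between.

\paragraph*{Two-stage Binary Robust Optimization.}
Here a binary first-stage decision is taken before the costs are revealed. The method of \cite{KK20} branches on this decision and uses \eqref{eq:conv} for bounding. More direct oracle-based algorithms are asked for in \cite{BK24}.

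\medskip
We prove the following results.
\begin{itemize}
\item We define a \emph{list number} $L_k(\U,\eps)$, which refers to neither an algorithm nor a feasible region. Let $Q_k(\U,\eps,m)$ be the optimal number of oracle calls for additive accuracy $\eps\ge0$. For every $\U$ and $k$,
\[
L_k(\U,\eps+\delta)\ \le\ Q_k(\U,\eps,m)\ \le\ 5k^2(n+m)^3\,L_k(\U,\eps/2).
\]
The lower bound needs only $\mathcal O(n\log(2C/\delta))$ certain items, where $C$ bounds the scenarios (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For $k=1$ we obtain the equality $\max_m Q_1(\U,\eps,m)=L_1(\U,\eps)$. A fixed list is therefore an optimal algorithm for every uncertainty set (Theorem~\ref{thm:exact}).
\item We attach an integer $r$ to every shape of uncertainty. The relaxation \eqref{eq:conv} is exact for $k>r$, while $2^r/(24k)$ calls are necessary for $2\le k\le r$ (Theorem~\ref{thm:dichotomy}).
\item We show that the two-stage problem takes one call if $\U$ has a componentwise largest scenario, and exponentially many calls otherwise (Proposition~\ref{prop:twostage}).
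\end{itemize}

\subsection{Preliminaries}

\subsubsection{Notation and Definitions}

Let $n\ge 1$, $N:=n+m$, $f(x):=\max_{c\in\U}c^\top x$ and $C:=\max\{1,\max_{c\in\U}\|c\|_1\}$. We write $|u|$ for the sum of the entries of a nonnegative vector $u$. A binary vector is \emph{even} or \emph{odd} according to the parity of this sum. A \emph{portfolio} is a nonempty set $T$ of at most $k$ points of $\{0,1\}^N$, and its value is
\[
F(T):=\max_{c\in\U}\min_{(x,y)\in T}\ c^\top x+w^\top y=\min_{(x,y)\in\conv(T)}f(x)+w^\top y .
\]
The second equality is the minimax theorem. The optimal value of \eqref{eq:RO} is denoted by $\opt$.

Given any $a\in\R^N$, the oracle returns a minimizer of $a^\top z$ over $\Z$. An algorithm knows $\U$, $k$ and $w$. It has \emph{accuracy} $\eps$ if, for every $\Z$ and every oracle for $\Z$, it returns a portfolio $T\subseteq\Z$ with $F(T)\le\opt+\eps$. A randomized algorithm must do so with probability at least $2/3$. We let $Q_k(\U,\eps,m)$ be the least $q$ such that, for every $w\in\R^m$, some deterministic algorithm of accuracy $\eps$ always makes at most $q$ calls. Other computation is not counted.

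All our lower bounds use the following standard observation. For a fixed set $\Z_0$, we say that a cost vector $a$ \emph{detects} a point $z$ if $a^\top z<\min_{z'\in\Z_0}a^\top z'$.

\begin{lemma}\label{lem:detect}
Let ties be broken by a fixed order in which the points of $\Z_0$ come first. Suppose that $\Z_0\subseteq\Z_1$ and that no portfolio in $\Z_0$ is $\eps$-optimal for $\Z_1$. If a deterministic algorithm of accuracy $\eps$ is run on $\Z_0$, one of its queries detects a point of $\Z_1\setminus\Z_0$. For a randomized algorithm this happens with probability at least $1/3$.
\end{lemma}
\begin{proof}
Run the algorithm on both sets with the same random choices. If nothing is detected, both runs receive the same answers and have the same output, so one of them fails. A randomized algorithm fails in at least one of the two runs with probability at most $2/3$.
\end{proof}

\subsubsection{Lists of Deterministic Problems}

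A function $\varphi:\{0,1\}^n\to\R$ is \emph{$k$-attainable} if, for any $x^1,\dots,x^k\in\{0,1\}^n$, some $c\in\U$ satisfies $c^\top x^i\ge\varphi(x^i)$ for all $i$. In this case $\varphi\le C$. Moreover, $\max\{\varphi,-C\}$ and all functions below $\varphi$ are $k$-attainable as well.

The \emph{list number} $L_k(\U,\eps)$ is the least $L\ge1$ such that, for every $k$-attainable $\varphi$, there are affine functions $\ell_1,\dots,\ell_L$ with
\begin{equation}\label{eq:list}
\ell_j\ge\varphi\ \text{ on }\{0,1\}^n\text{ for all }j,\qquad\text{and}\qquad \min_j\ell_j-\eps\ \text{ is $k$-attainable.}
\end{equation}
We always have $L_k(\U,\eps)\le2^n$. Indeed, the functions $\varphi(x')+R\|x-x'\|_1$, $x'\in\{0,1\}^n$, are affine in $x$ on the cube, and their minimum is $\varphi$ for large $R$.

For $k=1$ the attainable functions are those below $f$. Hence $L_1(\U,\eps)$ is the length of a shortest list with
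\begin{equation}\label{eq:list1}
f\le\min_j\ell_j\le f+\eps\qquad\text{on }\{0,1\}^n .
\end{equation}
For example, take the budgeted set $\{\underline c+\diag(d)u: u\in[0,1]^n,\ |u|\le\Gamma\}$. The list of Bertsimas and Sim \cite{BS03} consists of the functions $\underline c^\top x+\Gamma\theta+\sum_i\max\{d_i-\theta,0\}x_i$ with $\theta\in\{0,d_1,\dots,d_n\}$.

\subsubsection{Oracle-based Robust Optimization}

Lee and Kwon \cite{LK14} shorten the list of \cite{BS03} to $\lceil(n-\Gamma)/2\rceil+1$ entries. Poss \cite{P18} gives a list of length $\mathcal O(s^sn^s)$ for sets described by $s$ knapsack constraints. For uncorrelated ellipsoids an oracle-based approximation scheme is known \cite{N10}; see the survey \cite{BK18}. Problem~\eqref{eq:conv} is treated in \cite{BHKM15,BK17,BK24}.

The closest earlier lower bound is due to Buchheim \cite{B20}. He proves unconditionally that the classes of general discrete, polytopal and ellipsoidal sets require exponentially many calls when $k=1$. His proof constructs particular hard uncertainty sets, whereas Theorem~\ref{thm:lower} applies to any given one.

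For $k\ge2$, exactness of \eqref{eq:conv} is known once $k$ exceeds the dimension of the solutions or of the uncertainty set \cite{BK17,HKW15}, and $k\ge N$ already suffices \cite{K21}. Approximation guarantees for smaller $k$ are derived in \cite{K21}. Chassein and Goerigk \cite{CG21} study $k=2$ under budgeted uncertainty for specific combinatorial problems. Tan and Gao \cite{TG26} show that, for fixed $k$, their decomposition of the budgeted problem needs $\Theta(n^k)$ subproblems. Each of these optimizes over $k$ solutions jointly and is thus stronger than an oracle call.

Several of our tools come from other areas. Hiding points behind the convex hull of other points goes back to the parity argument of Jeroslow \cite{J75} and the hiding sets of Kaibel and Weltge \cite{KW15}. Algorithm~\ref{alg:test} adapts the combination of majority votes and certificates used in exact learning \cite{H95,HPRW96}. The measure argument in Theorem~\ref{thm:dichotomy} is the one used for singular points of convex bodies \cite{AK52}. Table~\ref{tab:overview} compares our bounds with earlier ones.

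\begin{table}[h]
\centering\small
\begin{tabular}{ll|ll}
$\U$ & $k$ & Earlier result & Oracle calls (this work)\\ \hline
any & $1$ & -- & exactly $L_1$\\
any & any & -- & polynomial if and only if $L_k$ is\\
budgeted & $1$ & $\le\lceil\frac{n-\Gamma}{2}\rceil+1$ calls \cite{LK14} & equality\\
$s$ knapsack constraints & $1$ & $\mathcal O(s^sn^s)$ calls \cite{P18} & $\ge(n/2s)^s$\\
uncorrelated ellipsoid & $1$ & approximation scheme \cite{N10} & $\ge2^{n/2}$\\
any shape & $k>r$ & polynomial for $k\ge N$ \cite{BK17,K21} & polynomial\\
any shape & $2\le k\le r$ & NP-hard for fixed $k$, polyhedra \cite{BK17} & $\ge2^r/(24k)$
\end{tabular}
\caption{Worst-case bounds for \eqref{eq:RO}, where $n$ counts the uncertain items. The explicit lower bounds refer to exact solutions.}
\label{tab:overview}
\end{table}

\section{Oracle Complexity of Robust Optimization via Lists}

We first give an algorithm whose number of calls is linear in the list number. We then show how to extract a list from an arbitrary algorithm.

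\subsection{From Lists to Algorithms}

Throughout this subsection, $L:=L_k(\U,\eps/2)$. A \emph{halfspace} is a set $\{z\in\{0,1\}^N:a^\top z<\beta\}$. There are at most $2\sum_{i\le N}\binom{2^N-1}{i}\le2^{N^2+1}$ such sets \cite{C65}. One oracle call either finds a point of $\Z$ in a given halfspace or shows that there is none.

An \emph{$s$-certificate} is an $L$-tuple of halfspaces whose union meets every portfolio of value less than $s$. It \emph{covers} the points of this union and \emph{avoids} any set disjoint from the union.

\begin{lemma}\label{lem:cert}
If every portfolio contained in $D\subseteq\{0,1\}^N$ has value at least $s$, then some $(s-\eps/2)$-certificate avoids $D$.
\end{lemma}
\begin{proof}
Let $\varphi(x):=\max\{s-w^\top y:(x,y)\in D\}$, and let $\varphi(x):=-C$ if there is no such $y$. By assumption $\varphi$ is $k$-attainable. Take $\ell_1,\dots,\ell_L$ as in \eqref{eq:list} with error $\eps/2$, and put
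\[
H_j:=\{(x,y):\ell_j(x)+w^\top y<s\}.
\]
Since $\ell_j\ge\varphi$, no $H_j$ meets $D$. If a portfolio $T$ meets no $H_j$, then $\min_j\ell_j(x)+w^\top y\ge s$ on $T$. As $\min_j\ell_j-\eps/2$ is $k$-attainable, we get $F(T)\ge s-\eps/2$.
\end{proof}

For $k\ge2$ the right certificate depends on the unknown set $\Z$. Algorithm~\ref{alg:test} therefore searches for a certificate and a good portfolio at the same time. Each oracle answer eliminates many candidates of one of the two kinds.

\begin{algorithm}[h]
\KwData{Linear oracle for $\Z$, threshold $t$}
$P\gets\emptyset$, $E\gets\emptyset$ \hfill (points known to be feasible and infeasible)\;
\While{$P$ contains no portfolio of value less than $t$}{
$\mathcal T\gets$ all portfolios disjoint from $E$ of value less than $t-\eps$\;
\lIf{$\mathcal T=\emptyset$}{\Return ``$\opt\ge t-\eps$''}
$\mathcal H\gets$ all $(t-\eps/2)$-certificates that avoid $P$\;
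$D\gets$ all points covered by fewer than $|\mathcal H|/k$ members of $\mathcal H$\;
choose a $(t-\eps)$-certificate that avoids $D$\;
$H\gets$ a halfspace of this certificate that meets the most members of $\mathcal T$\;
call the oracle on $H$\;
\leIf{it finds $z\in\Z\cap H$}{$P\gets P\cup\{z\}$}{$E\gets E\cup H$}
}
\Return a portfolio in $P$ of value less than $t$
\caption{Threshold test}
\label{alg:test}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $\U$, $k$, $m$ and $\eps\ge0$,
\[
Q_k(\U,\eps,m)\le5k^2N^3L_k(\U,\eps/2).
\]
\end{theorem}
\begin{proof}
We first check that Algorithm~\ref{alg:test} is well defined. Inside the loop, $\mathcal H\ne\emptyset$ by Lemma~\ref{lem:cert} applied to $P$. A portfolio of value less than $t-\eps/2$ is met by every member of $\mathcal H$, so one of its points is covered by at least $|\mathcal H|/k$ members. Hence $D$ contains no such portfolio, and Lemma~\ref{lem:cert} provides a $(t-\eps)$-certificate that avoids $D$. Both possible outputs are correct because $P\subseteq\Z$ and $E\cap\Z=\emptyset$.

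Suppose the oracle finds $z\in H$. Then $z\notin D$, so $|\mathcal H|$ is multiplied by at most $1-1/k$. Otherwise $|\mathcal T|$ is multiplied by at most $1-1/L$, since $H$ meets at least $|\mathcal T|/L$ members of $\mathcal T$. Neither family ever grows, and both are nonempty whenever a call is made. Initially $|\mathcal H|\le2^{L(N^2+1)}$ and $|\mathcal T|\le2^{kN}$. The number of calls is therefore at most
\[
kL(N^2+1)\ln2+LkN\ln2+1\le4kLN^2 .
\]

Now let $v_1<\dots<v_R$ be the values of all portfolios in $\{0,1\}^N$, so that $R\le2^{kN}$, and put $v_{R+1}:=\infty$. We maintain indices $i<j$ with $\opt\ge v_i-\eps$, together with a portfolio in $\Z$ of value less than $v_j$. One oracle call initializes this with $i=1$ and $j=R+1$. Binary search reaches $j=i+1$ after at most $kN$ threshold tests. The stored portfolio then has value at most $v_i\le\opt+\eps$. The total number of calls is at most $4k^2N^3L+1$.
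\end{proof}

\subsection{From Algorithms to Lists}

The obstacle to a converse is that a query may assign arbitrary costs to the certain items, while a list leaves them unchanged. We construct feasible regions on which this freedom does not help.

By the Gilbert--Varshamov bound there are $2^n$ binary words of length $12n$ with pairwise Hamming distance at least $3n$, because a ball of radius $3n$ contains at most $2^{10n}$ words. Appending to each word its complement gives a map $e:\{0,1\}^n\to\{0,1\}^{24n}$ with
\[
|e(x)|=12n,\qquad \|e(x)-e(x')\|_1\ge6n\quad\text{for }x\ne x'.
\]
Fix $B\ge1$. Let $y$ consist of blocks $y^0,\dots,y^{B-1}$ of $24n+1$ items each, and put
\[
\val(y):=\sum_{b=0}^{B-1}2^b\bigl(|y^b|-12n\bigr).
\]
For $t\in\{0,\dots,2^B-1\}$ with binary digits $t_b$, let $y(x,t)$ have the blocks $(e(x),t_b)$, so that $\val(y(x,t))=t$. We call $z(x,t):=(x,y(x,t))$ a \emph{marked point}.

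\begin{lemma}\label{lem:sim}
Let $g:\{0,1\}^n\to\{0,\dots,2^B-1\}$ and $\Z_0:=\{(x,y):\val(y)\ge g(x)\}$. For every cost vector $a$ there is an affine function $\lambda_a$ such that $\lambda_a\le g$ on $\{0,1\}^n$, and $t<\lambda_a(x)$ whenever $a$ detects $z(x,t)$.
\end{lemma}
\begin{proof}
Let $A$ be the set of all $x$ for which some $z(x,t)$ is detected, and let $t(x)$ be the largest such $t$. Detected points lie outside $\Z_0$, so $t(x)<g(x)$ on $A$. If $A$ is empty, take $\lambda_a=0$. Otherwise consider the linear program that maximizes $\min_{x\in A}(\lambda(x)-t(x))$ over all affine $\lambda\le g$. It is feasible and bounded, and we must show that its value is positive.

Suppose not. By duality there are probability distributions $\mu$ on $A$ and $\nu$ on $\{0,1\}^n$ with
\begin{equation}\label{eq:dual}
\E_\mu x=\E_\nu x,\qquad \E_\nu g\le\E_\mu t .
\end{equation}
We will construct a random point of $\Z_0$ with mean $\E_\mu z(x,t(x))$. This is a contradiction, since $a$ detects every point in the latter average.

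\emph{Step 1: the distribution $\mu$ is not concentrated on one point.}
We have $\mu\ne\nu$ because $t<g$ on $A$. Subtract $\min\{\mu,\nu\}$ from both distributions and renormalize. This preserves \eqref{eq:dual}, again because $t<g$ on $A$, and it makes the supports disjoint. For $x'$ in the support of $\mu$, the function $\|x-x'\|_1$ is affine on the cube. Hence
\[
1\le\E_\nu\|x-x'\|_1=\E_\mu\|x-x'\|_1\le n\,(1-\mu(x')).
\]
So two independent samples $x,x''$ from $\mu$ differ with probability at least $1/n$. Let $p:=\E_\mu y(x,t(x))$, with blocks $p^b$. For every $b$,
\begin{equation}\label{eq:slack}
\rho_b:=\sum_i\min\{p^b_i,1-p^b_i\}\ge\sum_ip^b_i(1-p^b_i)\ge\tfrac12\,\E\|e(x)-e(x'')\|_1\ge3 .
\end{equation}

\emph{Step 2: choosing the block sums.}
Let $s_b:=|p^b|-12n$, so that $\sum_b2^bs_b=\E_\mu t$. Draw $X$ from $\nu$ and define
\[
h_b:=\sum_{j=b}^{B-1}2^{j-b}s_j+2^{-b}\bigl(g(X)-\E_\nu g\bigr),\qquad b=0,\dots,B-1 .
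\]
For $b<B-1$ we have $h_b-2h_{b+1}=s_b$. The number $h_{B-1}$ has mean $s_{B-1}$ and differs from it by less than $2$. By \eqref{eq:dual}, $h_0\ge g(X)$.

Round each $h_b$ at random to $\hat h_b\in\{\lfloor h_b\rfloor,\lceil h_b\rceil\}$ with conditional mean $h_b$. Put $\hat h_B:=0$ and $S_b:=\hat h_b-2\hat h_{b+1}$. Since $g(X)$ is an integer, the integers $S_b$ satisfy
\begin{equation}\label{eq:sums}
\E S_b=s_b,\qquad -3\le S_b-s_b\le3,\qquad \sum_b2^bS_b=\hat h_0\ge g(X).
\end{equation}

\emph{Step 3: choosing the blocks.}
Given $X$ and the $S_b$, define
\[
\tilde p^b_i:=p^b_i+\frac{S_b-s_b}{\rho_b}\,\min\{p^b_i,1-p^b_i\}.
\]
By \eqref{eq:slack} and \eqref{eq:sums}, the vector $\tilde p^b$ lies in the unit cube, and its entries sum to the integer $12n+S_b$. It is therefore the mean of a random binary vector $Y^b$ with exactly $12n+S_b$ ones. By \eqref{eq:sums} we have $\val(Y)\ge g(X)$ and $\E Y=p$. Thus $(X,Y)$ always lies in $\Z_0$ and has the required mean.
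\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eps\ge0$, $0<\delta\le C$, $B:=\lceil\log_2(8C/\delta+2)\rceil$ and $m\ge(24n+1)B$. There is a nonnegative $w\in\R^m$ for which every deterministic algorithm of accuracy $\eps$ needs at least $L_k(\U,\eps+\delta)$ oracle calls. Every randomized algorithm needs at least $L_k(\U,\eps+\delta)/(2k(n+B))$ calls.
\end{theorem}
\begin{proof}
If $\eps\ge2C$, the constant function $C$ shows that the list number is $1$, and one call is needed to find a feasible point. So let $\eps<2C$. We fix all surplus items to zero and assume $m=(24n+1)B$. Put $\gamma:=\delta/2$ and give each item of block $b$ the cost $\gamma2^b$. Then $w^\top y$ equals $\gamma\val(y)$ plus a constant, which we subtract from all values.

Fix an algorithm that makes at most $q$ calls, and let $\varphi$ be $k$-attainable. We construct a list for $\varphi$. After passing to $\max\{\varphi,-C\}$ we have $-C\le\varphi\le C$. Let
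\[
g(x):=\lceil(3C-\varphi(x))/\gamma\rceil\in\{0,\dots,2^B-1\},
\]
and define $\Z_0$ as in Lemma~\ref{lem:sim}. Since $\varphi$ is $k$-attainable, every portfolio in $\Z_0$ has value at least $3C$.

Call a portfolio of marked points \emph{cheap} if its value is less than $3C-\eps$. Call a set $\mathcal A$ of cost vectors \emph{complete} if every cheap portfolio contains a point detected by a member of $\mathcal A$. A complete set is nonempty, because $\{z(x,0)\}$ is cheap. For each cheap $T$, Lemma~\ref{lem:detect} applies to $\Z_1=\Z_0\cup T$. In the deterministic case, the at most $q$ queries of the run on $\Z_0$ are therefore complete. In the randomized case, take $2k(n+B)$ independent runs on $\Z_0$. There are at most $2^{k(n+B)}$ cheap portfolios, so the queries of these runs fail to be complete with probability at most
\[
2^{k(n+B)}(2/3)^{2k(n+B)}<1 .
\]
Hence there is a complete set of size at most $2k(n+B)q$.

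It remains to turn a complete set $\mathcal A$ into a list of length $|\mathcal A|$. With $\lambda_a$ from Lemma~\ref{lem:sim}, put
\[
\ell_a:=3C+\gamma-\gamma\lambda_a\ \ge\ 3C+\gamma-\gamma g\ \ge\ \varphi .
\]
Let $\lambda:=\max_{a\in\mathcal A}\lambda_a$ and $t(x):=\max\{0,\lceil\lambda(x)\rceil\}\le g(x)$. No member of $\mathcal A$ detects a point $z(x,t(x))$, so no portfolio of these points is cheap. This says that the function $3C-\eps-\gamma t(x)$ is $k$-attainable. In particular it is at most $C$, which forces $t(x)>0$ and hence $t(x)\le\lambda(x)+1$. Therefore
\[
\min_{a\in\mathcal A}\ell_a(x)-\eps-\delta=3C-\eps-\gamma(\lambda(x)+1)\le3C-\eps-\gamma t(x).
\]
The left-hand side is thus $k$-attainable, which is \eqref{eq:list} with error $\eps+\delta$.
\end{proof}

The two theorems characterize the polynomial cases and show that randomization does not add any.

\begin{corollary}\label{cor:poly}
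For any class of pairs $(\U,k)$, the following are equivalent, where $\eps$ ranges over $(0,C]$.
\begin{enumerate}
\item $L_k(\U,\eps)$ is bounded by a polynomial in $n$, $k$ and $\log(2C/\eps)$.
\item A deterministic algorithm solves \eqref{eq:RO} to accuracy $\eps$ with a number of calls polynomial in $N$, $k$ and $\log(2C/\eps)$.
\item A randomized algorithm does so.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem~\ref{thm:lower} with accuracy $\eps/2$ and $\delta=\eps/2$ gives $3\Rightarrow1$.
\end{proof}

\subsection{Optimality of Lists for Min-max Problems}

For $k=1$ the polynomial factor and the loss in accuracy both disappear.

\begin{theorem}\label{thm:exact}
For every $\U$ and every $\eps\ge0$,
\[
\max_{m}Q_1(\U,\eps,m)=L_1(\U,\eps).
\]
This number of calls is achieved by an algorithm whose queries are fixed in advance and leave the certain costs unchanged.
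\end{theorem}
\begin{proof}
Let $L:=L_1(\U,\eps)$ and take a list as in \eqref{eq:list1}. For each $j$, let $(x^j,y^j)$ minimize $\ell_j(x)+w^\top y$ over $\Z$, and return the point of smallest robust value among these. If $(x^*,y^*)$ is optimal and $j$ satisfies $\ell_j(x^*)\le f(x^*)+\eps$, then
\[
f(x^j)+w^\top y^j\le\ell_j(x^j)+w^\top y^j\le\ell_j(x^*)+w^\top y^*\le\opt+\eps .
\]

For the converse, consider a partition of $\{0,1\}^n$ into fewer than $L$ parts. Minimize $\eta$ subject to the condition that each part has an affine function that is at least $f$ on the cube and at most $f+\eta$ on that part. This is a linear program, so the minimum is attained. It exceeds $\eps$ by the definition of $L$. There are finitely many partitions, so $L_1(\U,\eps+\delta)=L$ for some $\delta>0$, and Theorem~\ref{thm:lower} applies.
\end{proof}

If $\U$ is a rational polytope, the linear program in this proof splits into programs with $n+2$ variables and inequalities of polynomial encoding length. For $\eps=0$ we can then take $\log(1/\delta)$, and hence $m$, polynomial in the size of $\U$.

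Theorem~\ref{thm:exact} reduces questions about all algorithms to elementary statements about $f$. We give four examples. A \emph{cyclic flat} of a matroid is a flat that is a union of circuits.

\begin{corollary}\label{cor:examples}
The optimal number of calls for solving the min-max problem exactly, maximized over $m$, is
\begin{enumerate}
\item the number of cyclic flats, if $\U$ is the independent set polytope of a matroid;
\item at least $2^{n/2}$ for an uncorrelated ellipsoid, for even $n$ and already with $m=\mathcal O(n^2)$;
\item $\lceil(n-\Gamma)/2\rceil+1$ for a budgeted set with $0<d_1<\dots<d_n$ and $\Gamma\in\{1,\dots,n\}$;
\item at least $(n/2s)^s$ for a set with $s$ knapsack constraints, if $s$ divides $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Say that $x$ and $x'$ \emph{conflict} at level $\delta$ if there are binary $u,u'$ with $u+u'=x+x'$ and $f(u)+f(u')>f(x)+f(x')+2\delta$. No affine $\ell\ge f$ is then within $\delta$ of $f$ at both $x$ and $x'$. Hence a set of pairwise conflicting points has size at most $L_1(\U,\delta)$. Translating $\U$ does not affect conflicts or lists.

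1. Here $f$ is the rank function. It satisfies $f(X)=\min_G(f(G)+|X\setminus G|)$, where $G$ ranges over the cyclic flats \cite{BM08}, and this is a list. Given two distinct cyclic flats, name them $G,G'$ so that there is an $i\in G\setminus G'$. Moving $i$ from $G$ to $G'$ preserves the rank of the first set and raises the rank of the second. So they conflict at level $0$.

2. Let $n=2s$ and use each of the semi-axes $1,2,\dots,2^{s-1}$ twice. Then $f(v,v')=(\sum_{i=0}^{s-1}4^i(v_i+v_i'))^{1/2}$ for $v,v'\in\{0,1\}^s$. For $v\ne v'$ put $\alpha:=f(v,v)$ and $\beta:=f(v',v')$. Both are less than $2^s$ and their squares differ by at least $2$, so $(\alpha-\beta)^2>2^{-2s}$. It follows that
\[
f(v,v')+f(v',v)-\alpha-\beta=\frac{(\alpha-\beta)^2}{\sqrt{2(\alpha^2+\beta^2)}+\alpha+\beta}>2^{-3s-2}.
\]
The $2^s$ points $(v,v)$ thus conflict at level $\delta=2^{-3s-3}$, and Theorem~\ref{thm:lower} applies with $B=\mathcal O(n)$.

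3. The upper bound is the list of \cite{LK14}. Put $d_0:=0$ and consider the sets $\{1,\dots,j\}$ with $j\le n$ and $j\in\{\Gamma-1,\Gamma+1,\Gamma+3,\dots\}$. There are $\lceil(n-\Gamma)/2\rceil+1$ of them. For $j<j'$, moving item $j'$ from the larger set to the smaller one raises the sum of the two values by $d_{j'-\Gamma}-d_{j-\Gamma+1}>0$.

4. Take the product of $s$ sets from part 3, each with $n/s$ items and $\Gamma=1$. The product of the $s$ conflicting families is pairwise conflicting.
\end{proof}

Part 2 rules out an exact oracle-polynomial algorithm for uncorrelated ellipsoids without any complexity assumption. In this case the certain items are those of variance zero.

\section{Limits of the Convex Hull Relaxation}

For $k=1$, the budgeted set has a short list even though \eqref{eq:conv} is not exact. We now show that no high-dimensional shape of uncertainty behaves in this way for $k\ge2$.

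\subsection{A Dichotomy for Min-max-min Problems}

Let $\K\subset\R^n$ be nonempty, compact and convex. A set has \emph{shape} $\K$ if it equals $\underline c+\diag(d)\K$ for some $\underline c\in\R^n$ and $d>0$. For $c\in\K$, the normal cone $\mathcal N_\K(c)$ consists of all $p$ such that $c$ maximizes $p^\top c'$ over $c'\in\K$. The \emph{frontier} $\mathcal P(\K)$ is the set of all $c\in\K$ whose normal cone contains a strictly positive vector. We define its dimension as
\[
r(\K):=\max_{c\in\mathcal P(\K)}\bigl(n-\dim\mathcal N_\K(c)\bigr).
\]
This number is the same for all sets of shape $\K$. For a polytope it is the largest dimension of a face exposed by a positive vector. It is $0$ for a box. It is $n-1$ for a full-dimensional ellipsoid and for a budgeted set with $0<\Gamma<n$.

\begin{theorem}\label{thm:dichotomy}
Let $r:=r(\K)$.
\begin{enumerate}
\item If $k>r$, then for every $\U$ of shape $\K$ the problems \eqref{eq:RO} and \eqref{eq:conv} have the same value, and $L_k(\U,0)=1$. In particular, $5k^2N^3$ calls suffice for an exact solution.
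\item If $2\le k\le r$, then for some $\U$ of shape $\K$ and $m=0$, every exact algorithm needs at least $2^r/(24k)$ calls, even if it is randomized.
\end{enumerate}
\end{theorem}

The second part rests on a point that $k$ even vectors cannot represent, although a few additional odd vectors make it representable.

\begin{lemma}\label{lem:parity}
Let $2\le k\le r$. There are a rational point $q\in(0,1]^r$, computable in time polynomial in $r$, and at least $2^r/(8k)$ pairwise disjoint sets $O$ of odd points of $\{0,1\}^r$ such that
\begin{enumerate}
\item $q$ is not a convex combination of at most $k$ even points;
\item for each $O$, the point $q$ is a convex combination of at most $k$ points that are even or lie in $O$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s:=k-1$ and write points as $(u,v)\in\R^s\times\R^{r-s}$. Choose $A\in\{s,s+1\}$ so that $A+r-s$ is odd. Define an affine space $G$ of dimension $s-1$ and a point $q\in G$ by
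\[
G:=\Bigl\{\bigl(u,\tfrac12\one\bigr):\one^\top u=\tfrac A2\Bigr\},\qquad
q:=\Bigl(\tfrac{A}{2s}\one+\sum_{i=1}^{s-1}\tau^i(e_i-e_s),\ \tfrac12\one\Bigr),
\]
where the $e_i$ are unit vectors and $0<\tau\le1/(4s)$. Then $q\in(0,1]^r$.

By Cramer's rule, the affine hull of any set of binary points is described by equations with integer coefficients of absolute value $2^{\mathcal O(r\log r)}$. Substituting $q$ into such an equation and multiplying by $2s$ gives a polynomial in $\tau$ with integer coefficients of the same order. For a sufficiently small $\tau=2^{-\Theta(r\log r)}$, such a polynomial vanishes at $\tau$ only if it is zero, and then the equation holds on all of $G$. With this choice, every affine hull of binary points that contains $q$ contains $G$.

For the first claim, let $q\in\conv(T)$, where $T$ consists of at most $k$ binary points. Then $\aff(T)$ contains $G$ and has dimension at most $s$. Its projection to the $v$-coordinates thus has dimension at most one. The projection contains $\frac12\one$ and a binary point $v$, so it is the line through $v$ and $\one-v$. The fiber of $\aff(T)$ over $\frac12\one$ has dimension at most $s-1$ and hence equals $G$. The line contains no other binary points and $q\in\conv(T)$, so $T$ contains points $(u,v)$ and $(u',\one-v)$. Their midpoint lies in $G$, which gives $|u|+|u'|=A$. Together they have $A+r-s$ ones, so one of them is odd.

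For the second claim, call an odd point $(u,v)$ \emph{good} if $j:=A-|u|$ satisfies $1\le j\le s-1$ when $s\ge2$, and $j\in\{0,1\}$ when $s=1$. This condition holds for at least a quarter of all $u$. Indeed, for $s\ge2$ it excludes $2$ vectors if $A=s$ and $s+1$ vectors if $A=s+1$, and for $s=1$ it holds for $u=1$. For each $u$, half of all $v$ give an odd point. Hence there are at least $2^r/8$ good points. Let the sets $O$ be their orbits under cyclic shifts of $u$. Each orbit has at most $s<k$ elements.

Let $O$ be the orbit of $(u,v)$. Its centroid is $o:=(\frac{|u|}{s}\one,v)$. All binary points $(u',\one-v)$ with $|u'|=j$ are even. Their convex hull is $\{u'\in[0,1]^s:|u'|=j\}\times\{\one-v\}$, which contains
\[
2q-o=\Bigl(\tfrac js\one+2\sum_{i=1}^{s-1}\tau^i(e_i-e_s),\ \one-v\Bigr)
\]
by the conditions on $j$ and $\tau$. So $q$ lies in the convex hull of $O$ and these even points. All of them belong to $\aff(G\cup\{(u,v)\})$, which has dimension $s$. By Carath\'eodory's theorem, $s+1=k$ of them suffice.
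\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\emph{Part 1.} We claim that for every $k$-attainable $\varphi$ there is a single $c\in\U$ with $c^\top x\ge\varphi(x)$ on $\{0,1\}^n$. This gives $L_k(\U,0)=1$, and Theorem~\ref{thm:upper} bounds the calls. Applied to the function $\varphi$ from the proof of Lemma~\ref{lem:cert} with $D=\Z$ and $s=\opt$, the claim shows that the value of \eqref{eq:conv} is at least $\opt$. The reverse inequality always holds.

Suppose the claim fails. Take a minimal set of points $x^1,\dots,x^h$ for which no $c\in\U$ satisfies all inequalities $c^\top x^i\ge\varphi(x^i)$. Then $h\ge k+1\ge r+2$. Lower the right-hand sides slightly, and then replace each $x^i$ by a nearby vector $a^i>0$. By compactness of $\U$ we obtain a nonempty open set of vectors $\beta\in\R^h$ with
\[
\max_{c\in\U}\min_i\,(c^\top a^i-\beta_i)<0<\max_{c\in\U}\min_{i\ne j}\,(c^\top a^i-\beta_i)\qquad\text{for all }j .
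\]
For such a $\beta$, take a saddle point $(c,\pi)$ of $\sum_i\pi_i(c^\top a^i-\beta_i)$, with $c\in\U$ and $\pi$ in the unit simplex. Its value is negative, so the right-hand inequalities force all $\pi_j>0$. Thus $c$ maximizes the positive vector $\sum_i\pi_ia^i$, and all the numbers $c^\top a^i-\beta_i$ are equal. The image of $\mathcal P(\U)$ under the linear map $c\mapsto(c^\top(a^i-a^h))_{i<h}$ therefore contains all vectors $(\beta_i-\beta_h)_{i<h}$, which form an open subset of $\R^{h-1}$.

On the other hand, each $c\in\mathcal P(\U)$ has $\dim\mathcal N_\U(c)\ge n-r$. So the projection of $c+\mathcal N_\U(c)$ to some $n-r$ coordinates has nonempty interior, and $c+\mathcal N_\U(c)$ contains a point at which these coordinates are rational. The Euclidean projection onto $\U$ is Lipschitz continuous and maps this point to $c$. Hence $\mathcal P(\U)$ is covered by countably many Lipschitz images of $\R^r$. Since $r<h-1$, its linear image in $\R^{h-1}$ has measure zero, a contradiction.

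\emph{Part 2.} Choose $c^*\in\mathcal P(\K)$ whose normal cone $\mathcal N$ has dimension $n-r$, and a positive vector $p\in\mathcal N$. After renumbering the items, the span of $\mathcal N$ meets $\R^r\times\{0\}$ only in the origin. With $q$ from Lemma~\ref{lem:parity}, put $d_i:=p_i/q_i$ for $i\le r$ and $d_i:=p_i$ for $i>r$. Let
\[
\U:=\diag(d)(\K-c^*).
\]
For $\xi\in[0,1]^r$ we have $f(\xi,\one)\ge0$, with equality if and only if $\diag(d)(\xi,\one)\in\mathcal N$. This vector differs from $p$ only in the first $r$ coordinates. It therefore lies in $\mathcal N$ only if it equals $p$, that is, if $\xi=q$. Hence a portfolio $T\times\{\one\}$ has value $0$ if $q\in\conv(T)$, and positive value otherwise.

Let $\Z_0$ consist of all $(\xi,\one)$ with $\xi\in\{0,1\}^r$ even. By Lemma~\ref{lem:parity}, the optimal value is positive for $\Z_0$ and zero for each set $\Z_0\cup(O\times\{\one\})$. By Lemma~\ref{lem:detect}, the run on $\Z_0$ detects a point of each $O\times\{\one\}$ with probability at least $1/3$.

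A cost vector detects at most one point $(\xi,\one)$ with $\xi$ odd. Indeed, exchanging one coordinate in which two odd points differ gives two even points with the same sum. The expected number of calls is thus at least a third of the number of sets $O$.
\end{proof}

The translation by $c^*$ can create negative costs. It can be replaced by $r$ certain items $y_i=1-x_i$ with costs $d_ic^*_i$, which changes all values by the same constant. For $\K\subset\R^n_{\ge0}$ the bound therefore holds with nonnegative costs as well.

For budgeted sets and ellipsoids, the lower bound is $2^n/(48k)$ for all $2\le k\le n-1$. Enumerating all binary vectors is thus optimal up to a factor $\mathcal O(n)$. The threshold at $k=n$ persists when the feasible region is given explicitly. For exact solutions, this answers the question of \cite{K21} at every intermediate $k$.

\begin{corollary}\label{cor:np}
There is a deterministic combinatorial problem, solvable in polynomial time for all cost vectors, with the following property. For all polynomial-time computable $k(n)\in\{2,\dots,n-1\}$ and rational $\Gamma(n)\in(0,n)$, its min-max-min version with $k(n)$ solutions and budget $\Gamma(n)$ is NP-hard, even for $m=0$.
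\end{corollary}
\begin{proof}
An instance is a Boolean circuit with $r=n-1$ inputs. A point $(\xi,1)$ is feasible if $\xi$ is even or is accepted by the circuit. To optimize, compute a minimizer over all $\xi\in\{0,1\}^r$ and return it if it is feasible. Otherwise return a best even point, obtained by flipping the cheapest coordinate. This is correct because at most one odd point is strictly cheaper than all even points.

Given a formula with $l$ variables, let $r:=l+3$. Let the circuit accept $\xi$ if its orbit contains a good point whose coordinates $3,\dots,r-1$ satisfy the formula. Every assignment extends to a good point, since the first two coordinates can ensure the condition on $|u|$ and the last one fixes the parity. Apply the construction of part 2 to $\K=\{u\in[0,1]^n:|u|\le\Gamma\}$ with $c^*=\frac\Gamma n\one$ and $p=\one$. The resulting budgeted set has polynomial encoding length, and $\opt=0$ if and only if the formula is satisfiable.
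\end{proof}

\subsection{Two-stage Problems}

Finally, let $\mathcal W\subseteq\{0,1\}^{n_0}\times\{0,1\}^n\times\{0,1\}^m$ and consider
\begin{equation}\label{eq:twostage}
\min_{u}\ \max_{c\in\U}\ \min_{(x,y):\,(u,x,y)\in\mathcal W}\ w_0^\top u+c^\top x+w^\top y .
\end{equation}
The task is to find an optimal first-stage decision $u$. The oracle minimizes any linear function over $\mathcal W$, which includes the deterministic problems solved in \cite{KK20}.

\begin{proposition}\label{prop:twostage}
If $\U$ has a componentwise largest element, one oracle call solves \eqref{eq:twostage}. For every other $\U$, there are nonnegative certain costs with $m=n$ for which every exact deterministic algorithm needs at least $2^{n_0-1}-1$ calls.
\end{proposition}
\begin{proof}
A largest element is a worst-case scenario for every $u$, which gives the first statement. Otherwise let $\bar c_i:=\max_{c\in\U}c_i$. Take a minimal index set $I$ such that no scenario agrees with $\bar c$ on $I$. It contains two distinct indices $i_1,i_2$. Put $w_0:=0$ and $w_i:=C-\bar c_i$, and call $(x,y)=(e_i,e_i)$ \emph{option $i$}. A decision $u$ whose options form a nonempty proper subset of $I$ has value $C$. A decision with all options in $I$ has value less than $C$.

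In $\mathcal W_0$, give every even $u$ the options $I\setminus\{i_1\}$ and every odd $u$ the options $I\setminus\{i_2\}$. By the exchange argument above, a cost vector detects $(u,e_{i_1},e_{i_1})$ for at most one even $u$. After fewer than $2^{n_0-1}-1$ calls on $\mathcal W_0$, this point is undetected for some even $u$ other than the output. Adding it to $\mathcal W_0$ keeps all answers valid and makes the output suboptimal.
\end{proof}

\section{Conclusion}

The list number determines which combinatorial robust problems can be solved with polynomially many calls to a deterministic solver. For min-max problems it is the exact oracle complexity, so the method of Bertsimas and Sim, applied with a shortest list, is optimal for every uncertainty set. For two or more solutions, every shape of uncertainty either reduces to the convex problem of \cite{BK24} or requires a number of calls exponential in the dimension of its frontier. For two-stage problems, the exponential worst case of branching on the first stage cannot be avoided with this oracle.

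Two questions remain. Algorithm~\ref{alg:test} saves oracle calls but performs exponential work between them, and it would be useful to know when a small list number also gives a polynomial running time. Furthermore, Theorem~\ref{thm:dichotomy} concerns exact solutions. At moderate accuracy the oracle complexity is still governed by $L_k(\U,\eps)$, whose growth in $1/\eps$ for $k\ge2$ we have not determined even for budgeted sets.

\end{document}
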